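# Exact Distributed Resource Allocation When the Internal Model Is Disturbed Too

Claude

*Autonomous unpublished manuscript*

**Abstract**—Internal model algorithms for distributed resource allocation reject disturbances on the agents, but assume that the algorithm itself is undisturbed. This paper removes that assumption. Every state equation, including those of the optimizer and the internal model, receives its own unknown signal from a known linear exosystem whose minimal polynomial has degree $s$. For strongly convex costs with Lipschitz gradients, a strongly connected digraph and a small enough optimizer gain, an algorithm with bounded periodic coefficients converges exponentially to the exact optimum from every initial state. If the disturbances are bounded, and a bound is known for those acting on one local oscillator per agent, a time-invariant version converges exponentially from almost every initial state. For exosystems with distinct imaginary eigenvalues, every smooth periodic or time-invariant algorithm that succeeds with bounded states needs $s+1$ states per allocated coordinate. The proposed compensator has exactly that many.

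**Index Terms**—Distributed optimization, resource allocation, multi-agent systems, disturbance rejection, internal model.

## I. INTRODUCTION

In distributed resource allocation, agents divide a fixed supply at least total cost by exchanging data with their neighbors. Continuous-time algorithms are available for undirected graphs [2] and weight-balanced digraphs [3], and discrete-time ones for unbalanced digraphs [4].

Physical agents are exposed to disturbances, and the internal model principle [5] was applied to distributed optimization in [6]. Li, Deng and Nian [1] treat resource allocation over weight-balanced digraphs. Their main theorem asserts exponential convergence when the agents' equations are disturbed by a known exosystem with distinct imaginary eigenvalues. Other work covers unknown frequencies [7], [11], high-order agents [8], false data injection [9] and recovery from transient faults [10].

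To our knowledge, all these exact rejection results assume that the observer or internal model is free of persistent disturbances. Yet an offset or hum that reaches the agent can also reach the integrators of its controller. Adding an observer for these signals only creates more states that need protection. Theorem 3 shows that this obstacle is real: no time-invariant algorithm that is affine in its internal state, a class containing that of [1], overcomes it with bounded states.

This paper extends the theorem of [1] to disturbances on all states. The contributions are the following. (i) Under the cost assumptions of [1], a periodic algorithm converges globally and exponentially to the exact optimum, for any known linear exosystem and any strongly connected digraph (Theorem 1). With a common time reference, the links may be disturbed as well. (ii) For bounded disturbances, the time reference can be replaced by a local oscillator whose own states are disturbed, within a known bound. The algorithm is then time invariant and converges from almost every initial state (Theorem 2). (iii) For the exosystems of [1], the order of the compensator is minimal among smooth periodic algorithms with bounded states (Theorem 3).

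Modulating a signal to separate it from an offset is the idea of chopper stabilization [12], and periodic gains are known to remove structural obstructions in decentralized control [13]. The optimizer below is that of [1], [3], with the two-matrix device of [4] for unbalanced graphs. What is new is a moving frame that cancels the disturbances on all states exactly, together with the self-protecting oscillator and the lower bound.

Section II states the problem, Section III contains the results and proofs, and Section IV concludes.

*Notations:* $D=d/dt$, and $\|\cdot\|$ is the Euclidean norm. In $\mathbb R^m$, $e_1$ is the first unit vector, $H=\{h:h_1=0\}$, and $\Lambda$ is the shift $\Lambda h=\mathrm{col}(h_2,\dots,h_m,0)$. Factors $\otimes I_n$ are omitted. The positive constants $c,C$ may change from line to line.

## II. PRELIMINARIES AND FORMULATION

### A. Graph Theory and Convex Analysis

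Let $A=[a_{ij}]$ be the adjacency matrix of a strongly connected digraph on $N$ nodes, with $a_{ij}>0$ when $i$ receives from $j$. Put
$$L_r=\mathrm{diag}\Big(\sum_ja_{ij}\Big)-A,\qquad L_c=\mathrm{diag}\Big(\sum_ja_{ji}\Big)-A .$$
Then $L_r1_N=0$ and $1_N^TL_c=0$. Zero is a simple eigenvalue of both matrices, and their other eigenvalues have positive real parts. There are positive vectors $\gamma,\beta$, each with entries summing to one, such that $\gamma^TL_r=0$ and $L_c\beta=0$.

Each agent is assumed to know its weighted out-degree. This is automatic on a weight-balanced digraph, where $L_r=L_c$.

If $f$ is $\mu$-strongly convex with $\kappa$-Lipschitz gradient, then $(\nabla f)^{-1}$ exists, is $1/\mu$-Lipschitz, and is $\mu/\kappa^2$-strongly monotone.

### B. Problem Formulation

Agent $i$ has a private cost $f_i$, a resource $b_i\in\mathbb R^n$, and dynamics
$$\dot x_i=u_i+d_i,\qquad x_i\in\mathbb R^n. \tag{1}$$
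The agents must solve
$$\min_x f(x)=\sum_if_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_ib_i. \tag{2}$$

Let $p$ be the minimal polynomial of the exosystem matrix, of degree $s\ge1$. Let $\mathcal E$ be the space of real solutions of $p(D)e=0$. Bounded members of $\mathcal E$ have bounded derivatives, because $\mathcal E$ is finite dimensional and shift invariant.

Every internal state $\xi$ of the algorithm is disturbed as well:
$$\dot\xi=(\text{designed right-hand side})+\delta. \tag{3}$$
We call $\delta$ the *drift*. States are read exactly and static maps are evaluated exactly. The setting of [1] is the case $\delta=0$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with $\kappa$-Lipschitz gradient, and the digraph is strongly connected.

**Assumption 2.** The polynomial $p$ is known. Every scalar component of every $d_i$ and every drift is an unknown member of $\mathcal E$.

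We seek algorithms with locally Lipschitz right-hand sides, whose states stay bounded when the disturbances are bounded. This excludes sliding modes, and devices such as storing $e^ty$ in place of $y$.

The Lagrange conditions give the following standard fact.

**Lemma 1.** Problem (2) has a unique solution $x^*$, and there is $y^\circ\in\mathbb R^n$ with $\nabla f_i(x_i^*)=-y^\circ$ for all $i$.

## III. MAIN RESULT

Subsection III-A gives the algorithm and III-B proves its convergence. Subsection III-C removes the time reference, and III-D gives the lower bounds.

### A. Distributed Algorithm Design

Let $m=s+1$. Let $J\in\mathbb R^{m\times m}$ be block diagonal, with blocks $\begin{bmatrix}0&-k\\k&0\end{bmatrix}$ for $k=1,\dots,\lfloor m/2\rfloor$, and one zero entry if $m$ is odd. Its eigenvalues are distinct, so there is a row $c_0$ with $(c_0,J)$ observable. Define polynomials $P_k$ by
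$$p(\lambda+\zeta)=\sum_{k=1}^mP_k(\zeta)\lambda^{m-k},$$
and put $T_k=c_0P_k(J)$. Since $P_k$ has degree exactly $k-1$, the matrix $T$ with rows $T_1,\dots,T_m$ is invertible. Set
$$Q(\theta)=Te^{-J\theta},\qquad K=-TJT^{-1}.$$
Then $Q$ is invertible and $2\pi$-periodic, and $Q'=KQ$.

The key property is that a drift seen in the frame $Q$ can be absorbed without touching the first coordinate.

**Lemma 2.** For every $\delta\in\mathcal E^m$ there is a smooth function $\pi(\theta,t)\in H$ such that
$$(\partial_\theta+\partial_t)\pi=\Lambda\pi+Q(\theta)\delta(t), \tag{4}$$
$$\|\pi\|+\|\partial_\theta\pi\|\le C\max_{k<s}\|\delta^{(k)}(t)\|, \tag{5}$$
with $C$ independent of $\delta,\theta,t$.

*Proof:* Put $\rho_k=e^{-J\theta}(D-J)^k\delta(t)$, so that $(\partial_\theta+\partial_t)\rho_k=\rho_{k+1}$. Define
$$\pi_k=-\sum_{j=1}^{k-1}T_j\rho_{k-1-j},\qquad k=1,\dots,m+1 .$$
Then $\pi_1=0$ and $(\partial_\theta+\partial_t)\pi_k=\pi_{k+1}+T_k\rho_0$. Since $D$ and $J$ commute,
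$$\pi_{m+1}=-c_0e^{-J\theta}\sum_{j=1}^mP_j(J)(D-J)^{m-j}\delta=-c_0e^{-J\theta}p(D)\delta=0 .$$
Hence $\pi=\mathrm{col}(\pi_1,\dots,\pi_m)$ satisfies (4). It involves only derivatives of $\delta$ of order less than $s$, with bounded periodic coefficients, which gives (5). ∎

A *register* with phase $\theta$ and command $U\in\mathbb R^m$ is the system
$$\dot\xi=Q(\theta)^{-1}(U-K\chi)+\delta,\qquad \chi=Q(\theta)\xi . \tag{6}$$
Its physical state is $\xi\in\mathbb R^m$, and all $m$ of its equations are disturbed.

Choose Hurwitz polynomials
$$q(\lambda)=\sum_{k=1}^mq_k\lambda^{m-k}\ \ (q_1=1),\qquad l(\lambda)=\lambda^m+\sum_{k=1}^ml_k\lambda^{m-k},$$
and write $\lambda p(\lambda)=\lambda^m+\sum_{k=1}^m\bar p_k\lambda^{m-k}$. Use $q,l,\bar p\in\mathbb R^m$ also for the coefficient vectors, and put
$$F=(I-qe_1^T)\Lambda,\qquad F_0=\Lambda-le_1^T,\qquad G=l-\bar p .$$
The restriction of $F$ to $H$ is a companion matrix of $q(\lambda)$, and $F_0$ is a companion matrix of $l(\lambda)$. Both are therefore Hurwitz.

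Two blocks are built from registers. Each has a scalar input $v$.

- The *memory block* has output $\chi_1$ and command
$$U=\Lambda(\chi-q\chi_1)+qv. \tag{7}$$
- The *compensator block*, attached to a scalar channel $\dot x=u+d$ of (1), is
$$\tau=\chi+Gx,\qquad u=v-\tau_1,\qquad U=F_0\tau-Gu. \tag{8}$$
The substitution $\tau=\chi+Gx$ is the usual reduced-order observer device; see, e.g., [11].

For each of its $n$ coordinates, agent $i$ runs one compensator block and two memory blocks, all with the same phase $\theta_i$. The outputs of the memory blocks form $y_i,z_i\in\mathbb R^n$. The three inputs are
$$\begin{aligned}
v_i^x&=-\nabla f_i(x_i)-y_i,\\
v_i^y&=k_1\sigma_i-k_2(L_ry)_i,\\
v_i^z&=-\sigma_i,\qquad\text{where }\ \sigma_i=(L_cz)_i+x_i-b_i .
\end{aligned} \tag{9}$$
As in [1], only $y_i$ and $z_i$ are transmitted.

### B. Convergence Analysis

We first show that each block acts as an undisturbed integrator, up to an error that does not depend on its input when $\dot\theta=1$.

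**Lemma 3.** Let $\theta(t)$ be $C^1$, and let $\pi=\pi(\theta(t),t)$ be given by Lemma 2. Put
$$r=(\dot\theta-1)(K\chi-\partial_\theta\pi).$$

(a) In a memory block, $\varepsilon=\chi-\pi-q\chi_1$ lies in $H$, and
$$\dot\chi_1=v+\varepsilon_2+r_1,\qquad \dot\varepsilon=F\varepsilon+(I-qe_1^T)r .$$

(b) In a compensator block, define $\nu_1=d$ and $\nu_{k+1}=\dot\nu_k+\bar p_kd$. Let $\nu=\mathrm{col}(\nu_1,\dots,\nu_m)$ and $\varepsilon=\tau-\pi-\nu$. Then
$$\dot x=v-\varepsilon_1,\qquad\dot\varepsilon=F_0\varepsilon+r .$$

*Proof:* By (6) and $Q'=KQ$,
$$\dot\chi=U+Q\delta+(\dot\theta-1)K\chi .$$
By (4), the total derivative of $\pi$ is $\Lambda\pi+Q\delta+(\dot\theta-1)\partial_\theta\pi$. The drift cancels in the difference:
$$D(\chi-\pi)=U-\Lambda\pi+r. \tag{10}$$

(a) With (7), the right side of (10) is $\Lambda\varepsilon+qv+r$. Its first row is $\dot\chi_1$, since $\pi_1=0$. Subtracting $q\dot\chi_1$ gives $\dot\varepsilon$.

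(b) We have $\nu_{m+1}=Dp(D)d=0$. Hence $\dot\nu=\Lambda\nu-\bar pd=F_0\nu+Gd$. Also $\Lambda\pi=F_0\pi$. By (8), (10) and $\dot x=u+d$,
$$D(\tau-\pi)=F_0(\tau-\pi)+Gd+r .$$
Subtracting $\dot\nu$ gives $\dot\varepsilon$. Finally, $\dot x=v-\tau_1+d=v-\varepsilon_1$. ∎

The closed loop therefore has the form
$$\dot x=v^x+w^x,\qquad\dot y=v^y+w^y,\qquad\dot z=v^z+w^z, \tag{11}$$
where $\|w\|\le C(\|\varepsilon\|+\|r\|)$. Here $\varepsilon$ and $r$ are stacked over all blocks.

We analyze (11) directly. The Lyapunov estimate in [1] cannot be used, since it needs $\mu k_1-k_1^2/2>\kappa^2/2$, which is impossible because $\kappa\ge\mu$.

**Lemma 4.** Let Assumption 1 hold and let $k_2>0$. For every sufficiently small $k_1>0$ there are $\alpha_0,C>0$ such that $X=\mathrm{col}(x-x^*,\,y-1_N\otimes y^\circ,\,\sigma)$ satisfies, along (9) and (11),
$$\|X(t)\|\le Ce^{-\alpha_0t}\|X(0)\|+C\int_0^te^{-\alpha_0(t-t')}\|w(t')\|\,dt' .$$

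*Proof:* Define
$$\bar y=\sum_i\gamma_iy_i,\quad y^\perp=y-1_N\otimes\bar y,\quad\sigma^\perp=\sigma-\beta\otimes\sum_i\sigma_i,\quad\hat x_i=(\nabla f_i)^{-1}(-\bar y).$$
Since $1_N^TL_c=0$, we have $\sum_i\sigma_i=\sum_i(x_i-x_i^*)$. Direct computation gives
$$\begin{aligned}
\dot y^\perp&=-k_2L_ry^\perp+(I-1_N\gamma^T)(k_1\sigma+w^y),\\
\dot x&=-(\nabla f(x)-\nabla f(\hat x))-y^\perp+w^x,\\
\dot\sigma^\perp&=-L_c\sigma^\perp+(I-\beta1_N^T)\dot x+L_cw^z,\\
\dot{\bar y}&=k_1\gamma^T\beta\sum_i(x_i-x_i^*)+k_1\gamma^T\sigma^\perp+\gamma^Tw^y .
\end{aligned}$$

The matrices $-L_r$ and $-L_c$ are Hurwitz on the invariant subspaces $\ker\gamma^T$ and $\ker1_N^T$. Let $V_1$ and $V_3$ be the norms of $y^\perp$ and $\sigma^\perp$ given by quadratic Lyapunov functions on these subspaces. Put $V_2=\|x-\hat x\|$ and $V_4=\|\bar y-y^\circ\|$. Then $\sum_jV_j$ is equivalent to $\|X\|$, and $\|\sigma\|\le C(V_2+V_3+V_4)$.

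By Subsection II-A, $\hat x$ is a Lipschitz function of $\bar y$, and
$$(\bar y-y^\circ)^T(\hat x_i-x_i^*)\le-(\mu/\kappa^2)V_4^2 .$$
Hence, for almost all $t$ and with constants independent of $k_1\in(0,1]$,
$$\begin{aligned}
\dot V_1&\le-cV_1+C(k_1\|\sigma\|+\|w\|),\\
\dot V_2&\le-cV_2+C(V_1+k_1\|\sigma\|+\|w\|),\\
\dot V_3&\le-cV_3+C(V_1+V_2+\|w\|),\\
\dot V_4&\le-ck_1V_4+C(k_1V_2+k_1V_3+\|w\|).
\end{aligned}$$
For a large constant $R$, the function $W=R^2V_1+RV_2+V_3$ satisfies
$$\dot W\le-cW+Ck_1(W+V_4)+C\|w\| .$$
Thus $V=V_4+\sqrt{k_1}\,W$ satisfies
$$\dot V\le-(ck_1-Ck_1^{3/2})V_4-(c\sqrt{k_1}-Ck_1)W+C\|w\| .$$
Both brackets are positive for small $k_1$. So $\dot V\le-\alpha_0V+C\|w\|$, and the claim follows. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and choose $k_1,k_2$ as in Lemma 4. Run (6)–(9) with $\theta_i=t+\theta_i^0$, where the offsets $\theta_i^0$ are arbitrary. There are $C,\alpha>0$, independent of the offsets, the initial state and the disturbances, such that
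$$\|x(t)-x^*\|\le Ce^{-\alpha t}\Big(1+\|x(0)\|+\|\xi(0)\|+\max_{k<s}\|(d,\delta)^{(k)}(0)\|\Big).$$
If the roots of $q$ and $l$ have real parts less than $-\alpha_0$, one can take $\alpha=\alpha_0$. If the disturbances are bounded, so are all states and inputs.

*Proof:* The closed loop is globally Lipschitz in the state, so solutions exist for all $t\ge0$. Since $\dot\theta_i=1$, we have $r=0$. By Lemma 3, $\|\varepsilon(t)\|\le Ce^{-\alpha_1t}\|\varepsilon(0)\|$ for some $\alpha_1>0$. Under the condition on the roots we may take $\alpha_1>\alpha_0$.

By (5) and the definition of $\nu$, both $\|\varepsilon(0)\|$ and $\|X(0)\|$ are at most a constant times the bracket in the statement. The estimate now follows from Lemma 4 and $\|w\|\le C\|\varepsilon\|$.

Since $\dot z=-\sigma+w^z$ decays exponentially, $z$ is bounded. For bounded disturbances, $\pi$ and $\nu$ are bounded. The definitions of $\varepsilon$ in Lemma 3 then show that $\chi$, $\xi$ and $u$ are bounded. ∎

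**Corollary 1.** Suppose all agents use the same phase $\theta=t+\theta^0$. For each scalar component $\zeta$ of $y_j$ and $z_j$, let agent $j$ transmit the vector $Q(\theta)^{-1}q\,\zeta$. Then Theorem 1 remains true when every link adds its own unknown signal from $\mathcal E^m$ to each transmitted vector, these signals being counted in $\delta$.

*Proof:* By (6), (7) and (9), the neighbors' data enter only the memory registers, and only as constant multiples of the transmitted vectors. The receiver adds these vectors directly to the right side of (6). The link disturbances then become part of the drift. ∎

### C. Time-Invariant Algorithm

Theorem 1 still trusts one component, the time reference. An ordinary oscillator cannot replace it, because its drift would perturb its phase. We now let the oscillator generate the frame that protects it.

In this subsection $m$ is even. If necessary, replace $p$ by $\lambda p(\lambda)$, which raises $s$ by one and preserves Assumption 2. Then $J$ and $K$ are invertible.

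Write $\xi_a\in\mathbb R^2$ for the first two coordinates of $\xi\in\mathbb R^m$. We require $(T^{-1}q)_a\neq0$. This excludes only a subspace of dimension $m-2$, so it can be arranged by a small change of $q_2,\dots,q_m$.

**Lemma 5.** For each $M>0$ there are a Lipschitz vector field $g$ on $\mathbb R^m$, a compact set $\mathcal T$, and a smooth function $\theta$ from a neighborhood of $\mathcal T$ to $\mathbb R/2\pi\mathbb Z$, with the following property. Let $\delta\in\mathcal E^m$ satisfy $\|\delta^{(k)}(t)\|\le M$ for all $k<s$ and $t\ge0$. Then, except for at most one value of $\xi_a(0)$, the solution of
$$\dot\xi=g(\xi)+\delta \tag{12}$$
enters $\mathcal T$ and stays there, and $D\theta(\xi(t))\to1$ exponentially.

*Proof:* It suffices to treat one small bound $M_0$. The general case follows by using $Rg(\xi/R)$, $R\mathcal T$ and $\theta(\xi/R)$, with $R=M/M_0$.

*Step 1: the phase.* Put $\chi^\circ=K^{-1}q$ and
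$$\Gamma(\theta)=Q(\theta)^{-1}\chi^\circ=-e^{J\theta}J^{-1}T^{-1}q .$$
The projection $\Gamma_a$ goes once around a circle of radius $r_0>0$. So $\Gamma$ is an embedded closed curve.

Consider the map
$$(\theta,h)\mapsto Q(\theta)^{-1}(\chi^\circ+h),\qquad h\in H .$$
Its differential at $h=0$ is $Q^{-1}(dh-q\,d\theta)$, which is invertible because $q_1=1$. Hence $(\theta,h)$ are smooth coordinates on a neighborhood of $\Gamma$.

Choose $P>0$ on $H$ with $2h^TPFh=-2\|h\|^2$ for $h\in H$. Put $V=h^TPh$ and $\mathcal T_\varrho=\{V\le\varrho^2\}$, for small $\varrho$.

*Step 2: the field near $\Gamma$.* Let
$$g_{\rm in}=Q(\theta)^{-1}\big(\Lambda h-K(\chi^\circ+h)\big).$$
This is the register (6) with $\chi=\chi^\circ+h$ and $U=\Lambda h$. Along $\dot\xi=g_{\rm in}+\delta$, identity (10) shows that $\varepsilon=h-\pi\in H$ satisfies
$$\dot\varepsilon=\Lambda\varepsilon+(\dot\theta-1)B,\qquad B=q+Kh-\partial_\theta\pi .$$
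For small $\varrho$ and $M_0$, (5) shows that $B$ is as close to $q$ as we wish on $\mathcal T_\varrho$. The first row of $\dot\varepsilon$ vanishes, so
$$\dot\theta-1=-\varepsilon_2/B_1,\qquad\dot\varepsilon=\Lambda\varepsilon-B\varepsilon_2/B_1 .$$
For $B=q$ the last expression is $F\varepsilon$. Therefore, for small $\varrho$ and $M_0$,
$$D(\varepsilon^TP\varepsilon)\le-\|\varepsilon\|^2,\qquad|\dot\theta-1|\le2\|\varepsilon\|\quad\text{on }\mathcal T_\varrho . \tag{13}$$
Taking $\delta=0$ gives $\nabla V\cdot g_{\rm in}\le-cV$ on $\mathcal T_\varrho$.

*Step 3: the field away from $\Gamma$.* For $\xi_a\ne0$, let $\psi(\xi)$ be the angle for which $\Gamma_a(\psi)$ is a positive multiple of $\xi_a$. Put $\eta=\xi-\Gamma(\psi)$ and
$$g_{\rm out}(\xi)=\min\{1,\,2\|\xi_a\|/r_0\}\,\Gamma(\psi)-\xi ,$$
with $g_{\rm out}=-\xi$ when $\xi_a=0$. This field is Lipschitz.

Near $\Gamma$ we have $g_{\rm out}=-\eta$ and $\|\eta\|\le C\sqrt V$. Both $V$ and $\nabla V$ vanish at $\Gamma(\psi)$, so Taylor's formula gives
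$$\nabla V\cdot g_{\rm out}=-2V+O(V^{3/2}).$$
Fix $\varrho$ so small that $\nabla V\cdot g_{\rm out}\le-V$ on $\mathcal T_\varrho$ and Step 2 applies.

Let $\varphi$ be a smooth cutoff with values in $[0,1]$, supported in $\mathcal T_\varrho$ and equal to one on $\mathcal T:=\mathcal T_{\varrho/2}$. Define
$$g=\varphi\,g_{\rm in}+(1-\varphi)g_{\rm out}.$$
For small $M_0$, solutions of (12) satisfy $\dot V\le-c<0$ wherever $\varrho^2/4\le V\le\varrho^2$. So a solution that meets $\mathcal T_\varrho$ enters $\mathcal T$ and stays there. By (13), $\dot\theta\to1$ exponentially.

*Step 4: the exceptional states.* Suppose a solution never meets $\mathcal T_\varrho$, so that it follows $g_{\rm out}+\delta$.

In the disc $\|\xi_a\|\le r_0/2$ it obeys $\dot\xi_a=\xi_a+\delta_a$. Two solutions of this equation separate like $e^t$, so at most one value of $\xi_a(0)$ can stay in the disc forever.

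For $M_0<r_0/2$ the boundary circle is crossed only outward. Outside the disc, $\dot\xi=-\eta+\delta$ and $\eta_a$ is radial. Hence $|\dot\psi|\le CM_0$ and $\|\dot\eta+\eta\|\le CM_0$. Thus $\limsup\|\eta\|\le CM_0$. For small $M_0$ the solution must then meet $\mathcal T_\varrho$, a contradiction. ∎

Give each agent one oscillator (12), with state $\xi_i^c$, and set $\theta_i=\theta(\xi_i^c)$. To define the algorithm everywhere, multiply $Q(\theta_i)$ and $Q(\theta_i)^{-1}$ in (6) by the rescaled cutoff $\varphi(\xi_i^c)$, and extend them by zero. The result is time invariant and locally Lipschitz, with $(3n+1)m$ internal states per agent.

**Theorem 2.** Let Assumptions 1 and 2 hold, and choose $k_1,k_2$ as in Lemma 4. Suppose all disturbances are bounded, and the drifts of the oscillators satisfy the bound $M$ of Lemma 5. For each such choice of disturbances, and every initial state outside a union of at most $N$ affine subspaces of codimension two, all states are bounded and $x(t)\to x^*$ exponentially.

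*Proof:* The right-hand side has linear growth, so solutions exist for all $t\ge0$. Exclude the exceptional value of Lemma 5 for each oscillator. After a finite time, which we take as the new origin, every oscillator stays in $\mathcal T$. From then on Lemma 3 applies, and $|\dot\theta_i-1|\le Ce^{-ct}$.

Let $Y=\|X\|+\|\varepsilon\|$. Since $\pi$, $\partial_\theta\pi$ and $\nu$ are bounded, Lemma 3 gives
$$\|r(t)\|\le Ce^{-ct}\big(1+Y(t)+\|z(t)\|\big). \tag{14}$$
By Lemmas 3 and 4, for some $\alpha>0$,
$$Y(t)\le Ce^{-\alpha t}Y(0)+C\int_0^te^{-\alpha(t-t')}\|r(t')\|\,dt' . \tag{15}$$
Also $\|\dot z\|\le C(Y+\|r\|)$. Integrating this and using (15),
$$Y(t)+\|z(t)\|\le C+C\int_0^t\|r(t')\|\,dt' .$$
By (14) and Gronwall's inequality, $Y+\|z\|$ is bounded. Then (14) shows that $r$ decays exponentially, and (15) shows that $Y$ does too. The remaining states are bounded as in Theorem 1. ∎

### D. Lower Bounds

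Now let $p$ have $s$ distinct roots on the imaginary axis, as in [1]. Consider any algorithm, possibly centralized and even knowing $x^*$:
$$\dot x=h(t,x,\xi)+d,\qquad\dot\xi=g(t,x,\xi)+\delta,\qquad\xi\in\mathbb R^k .$$
Here $g,h$ are continuous, and either periodic in $t$ with a common period or independent of $t$. The disturbance $(d,\delta)$ ranges over the finite-dimensional space $\mathcal W=\mathcal E^{Nn+k}$.

Call the algorithm *exact* if, for every $(d,\delta)$ in some nonempty open subset of $\mathcal W$, it has a bounded solution with $x(t)\to x^*$. Write $g_*,h_*$ for $g,h$ evaluated at $x=x^*$.

**Theorem 3.**

(a) If the algorithm is exact and $g_*,h_*$ are $C^\infty$, then $k\ge Nn(s+1)$.

(b) If $g_*,h_*$ are independent of $t$ and affine in $\xi$, the algorithm is not exact.

(c) If $g_*,h_*$ are independent of $t$ and locally Lipschitz, then for almost every constant $(d,\delta)$ there is no equilibrium with $x=x^*$.

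*Proof:* Take a bounded solution with $x\to x^*$. By recurrence on a torus, there are multiples $t_j\to\infty$ of the period with $e^{\lambda t_j}\to1$ for every root $\lambda$ of $p$. By the Arzelà–Ascoli theorem, a subsequence of the shifts by $t_j$ converges to a bounded solution, for the same $(d,\delta)$, of
$$\dot\xi=g_*(t,\xi)+\delta,\qquad h_*(t,\xi)+d=0. \tag{16}$$

(a) We first linearize. Consider the open set of points $\zeta=(\xi(0),d,\delta)$ for which the differential equation in (16) has a solution on $[0,1]$. On this set define the smooth maps
$$\Phi_t(\zeta)=h_*(t,\xi(t))+d(t),\qquad t\in[0,1].$$
Let $\mathcal S$ be their common zero set. Let $\mathcal K(\zeta)$ be the common kernel of their differentials at $\zeta$.

Let $\zeta_0\in\mathcal S$ with $\dim\mathcal K(\zeta_0)=j$. Choose finitely many scalar components of the $\Phi_t$ whose differentials at $\zeta_0$ form a basis of the annihilator of $\mathcal K(\zeta_0)$. Near $\zeta_0$ they define a $j$-dimensional manifold that contains $\mathcal S$ locally. At each nearby $\zeta\in\mathcal S$ with $\dim\mathcal K(\zeta)=j$, its tangent space contains $\mathcal K(\zeta)$ and hence equals it. Countably many such manifolds account for all points of $\mathcal S$.

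The projection of $\mathcal S$ to $\mathcal W$ contains an open set. By Sard's theorem, $\mathcal K(\zeta)$ therefore projects onto $\mathcal W$ for some $\zeta\in\mathcal S$. Linearizing (16) along that solution gives smooth matrices $\mathcal A(t),\mathcal C(t)$ such that
$$\dot\xi=\mathcal A\xi+\delta,\qquad\mathcal C\xi=-d \tag{17}$$
is solvable on $[0,1]$ for every $(d,\delta)\in\mathcal W$.

In particular, $\mathcal C(0)$ has rank $Nn$. Taking $d=0$, we obtain for each $e\in\mathcal E$ a $k\times k$ matrix $\Pi_e$ with
$$\dot\Pi_e=\mathcal A\Pi_e+eI,\qquad\mathcal C\Pi_e=0. \tag{18}$$
Define $\mathcal C_0=\mathcal C$ and $\mathcal C_{j+1}=\dot{\mathcal C}_j+\mathcal C_j\mathcal A$. Induction gives
$$\mathcal C_j\Pi_e=-\sum_{i=0}^{j-1}D^{j-1-i}(e\,\mathcal C_i).$$
For $1\le j\le s$, choose $e\in\mathcal E$ with $e^{(i)}(0)=0$ for $i<j-1$ and $e^{(j-1)}(0)=1$. At $t=0$ we get $\mathcal C_i\Pi_e=0$ for $i<j$, and $\mathcal C_j\Pi_e=-\mathcal C_0$.

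Suppose $\sum_{i\le j}a_i^T\mathcal C_i(0)=0$ with $j\le s$ and $a_j\ne0$. Then $a_j^T\mathcal C_0(0)=0$, directly if $j=0$, and after multiplication by this $\Pi_e(0)$ otherwise. This contradicts the rank of $\mathcal C(0)$. So the $Nn(s+1)$ rows of $\mathcal C_0(0),\dots,\mathcal C_s(0)$ are independent in $\mathbb R^k$.

(b) Suppose the algorithm is exact. The disturbances for which (16) has a bounded solution form an affine subspace with interior points, hence all of $\mathcal W$. Subtracting a bounded solution for $(d,\delta)=0$ shows that (17) always has a bounded solution, where now $\mathcal A,\mathcal C$ are constant. In particular $\mathcal C\ne0$.

Let $\mathrm i\omega$ be a root of $p$, and take a bounded solution of (18) with $e=\cos\omega t$. Any limit point $Z$ of $t^{-1}\int_0^te^{-\mathrm i\omega t'}\Pi_e(t')\,dt'$ as $t\to\infty$ satisfies
$$(\mathrm i\omega I-\mathcal A)Z=aI,\qquad\mathcal CZ=0,$$
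with $a=1$ if $\omega=0$ and $a=1/2$ otherwise. So $Z$ is invertible and $\mathcal C=0$, a contradiction.

(c) Such an equilibrium requires $(d,\delta)=-(h_*,g_*)(\xi)$. A locally Lipschitz image of $\mathbb R^k$ in $\mathbb R^{Nn+k}$ has measure zero. ∎

The bound in (a) is attained. If $x^*$ is known, the compensator blocks alone, with $v=x^*-x$, form an exact algorithm with $Nn(s+1)$ states. The distributed algorithm of Theorem 1 is within a factor of three of this bound.

Part (b) applies to the algorithm of [1] for all costs and gains. Part (c) shows that, when constant drifts are admitted, a time-invariant algorithm cannot succeed by settling at an equilibrium. Persistent motion, such as that of the oscillator in Theorem 2, is necessary.

## IV. CONCLUSIONS

For strongly convex costs with Lipschitz gradients and a known linear exosystem, exact exponential convergence to the optimal allocation does not require any undisturbed state in the algorithm. With local time references it holds from every initial state. For bounded disturbances, with a known bound on the oscillator drifts, it holds for a time-invariant algorithm from almost every initial state. Unknown exosystems, sensor errors, and disturbed links without a common phase are not covered. The factor of three between Theorems 1 and 3 also remains open.
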